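# Predictive Coding Graphs are Universal at Half the Width of Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedforward neural network (FNN) with $n_x$ inputs and $n_y$ outputs needs width at least $\max\{n_x,n_y\}$ for universal approximation, whatever its depth and activation. We show that predictive coding graphs (PCGs), which contain FNNs as a special case, break this barrier, and we determine by how much. With ReLU or leaky ReLU, and connections in both directions between adjacent layers, the minimum width is exactly $\lceil\max\{n_x,n_y\}/2\rceil$, for both uniform and $L^p$ approximation. A tree attains this width, and lateral or self-connections in the hidden and output layers cannot lower it. In particular, a single chain of hidden neurons can uniformly approximate any continuous map from the square to the plane, a task for which ReLU FNNs need width four.

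```
x1 \                                     / y1
    o-o-...-o                   o-...-o-o
x2 /         \                 /         \ y2
              z-o-o-...-o-o-z'
x3 \         /                 \         / y3
    o-o-...-o                   o-...-o-o
x4 /                                     \ y4
    input legs      spine       output legs
```

*Figure 1: A universal PCG of width 2 for $n_x=n_y=4$. Layers run from left to right. An edge may carry a weight in each direction.*

## 1 Introduction

Predictive coding graphs (PCGs) compute by minimizing a sum of local prediction errors over an arbitrary graph [2]. Van Zwol [1] proved that a PCG with a hierarchical weight matrix coincides during testing with a feedforward neural network (FNN), and so inherits the universal approximation theorem. That work asks what can be approximated once other connections are present, and whether backward, lateral and self-connections bring any benefit.

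We answer this for *minimum width*, the least number of nodes per hidden layer that permits universal approximation when depth is unrestricted. For FNNs this quantity has been studied closely:

| Model | $L^p$ approximation | Uniform approximation |
|---|---|---|
| FNN, any activation | $\ge\max\{n_x,n_y\}$ [3] | $\ge\max\{n_x,n_y\}$ [3] |
| FNN, ReLU | $\max\{n_x,n_y,2\}$ [4] | between $n_x+1$ and $n_x+n_y$ [5] |
| PCG, ReLU or leaky ReLU (this work) | $\lceil\max\{n_x,n_y\}/2\rceil$ | $\lceil\max\{n_x,n_y\}/2\rceil$ |

Chu and Weinkove [6] recently showed that the uniform ReLU value is $n_x+n_y$ when $n_x\in\{2,3,4,7,8\}$ and $n_y\le n_x$.

The closest results we know for models with feedback give no such saving. Universal deep Boltzmann machines need a first hidden layer essentially as wide as the visible one [8]. The constructions for recurrent and bidirectional recurrent networks use width at least $\max\{n_x,n_y\}$ [4, 9]. Contractive circular predictive coding networks [10] have the outputs of deep equilibrium models [11], which see the input only through forward weights. Minimizers of an energy are known to represent discontinuous maps [12], but there the energy is itself an unrestricted neural network.

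Our first result is a lower bound for nearly arbitrary topologies: a hidden node can serve at most two inputs, and at most two outputs. Our second is a construction that attains this count in every dimension, even in the uniform norm, where FNNs meet topological obstructions. The saving on the input side comes from the prediction errors of the clamped input nodes. In a hierarchical PCG, these errors make up the constant $C$ in the identity $E_G=E_N+C$ of [1].

## 2 Results

Fix $0\le\gamma<1$ and let $f(t)=\max\{t,\gamma t\}$. This is ReLU for $\gamma=0$ and leaky ReLU otherwise. We use the energy and testing rule of [1], with biases added. Norms without a subscript are Euclidean.

**Definition 1.** A PCG has $n_x$ input nodes, $n_y$ output nodes and finitely many hidden nodes. Its *energy* is
$$E_G=\sum_\alpha\Big[a_\alpha-f\Big(\sum_\beta w_{\alpha\beta}a_\beta+b_\alpha\Big)\Big]^2,$$
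summed over all nodes. Node $\alpha$ *reads* node $\beta$ if $w_{\alpha\beta}\ne0$, and two nodes are *adjacent* if one reads the other. During testing, the inputs are clamped to $x$ and $E_G$ is minimized jointly over all other activities. The error against a target $F$ is
$$\operatorname{err}_F(x)=\sup\{\|y-F(x)\|_\infty:\ y\text{ is the output of a minimizer}\}.$$
A family of PCGs is *universal* if, for every continuous $F:[0,1]^{n_x}\to\mathbb R^{n_y}$ and $\varepsilon>0$, some member has $\operatorname{err}_F\le\varepsilon$ everywhere. It is *$L^p$-universal*, for $1\le p<\infty$, if the same holds with $\|\operatorname{err}_F\|_{L^p}\le\varepsilon$.

Minimizers exist because the attainable vectors of prediction errors form a finite union of closed polyhedra. We require every minimizer to be accurate, so nothing depends on how ties are broken.

**Definition 2.** Divide the nodes into layers $0,\dots,L$, with the inputs in layer $0$ and the outputs in layer $L$. Let $\widetilde w^{\ell k}$ be the block of weights from layer $k$ to layer $\ell$. The PCG has *width* $W$ and *reach* $r$ if each hidden layer has at most $W$ nodes, $L>r$, $\widetilde w^{00}=0$, and $\widetilde w^{\ell k}=0$ whenever $|\ell-k|>r$.

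Reach 1 allows forward and backward connections, as well as lateral and self-connections outside the input layer. Larger reach adds skip connections in both directions.

### 2.1 PCGs need half the width

**Theorem 1.** *There are $\varepsilon_0>0$ and polynomial maps $F_1,F_2$, depending only on $n_x,n_y$, with the following property. Take any PCG whose input nodes are adjacent only to hidden nodes.*

1. *If the number of hidden nodes that read an input, plus the number read by an input, is less than $n_x$, then $\operatorname{err}_{F_1}>\varepsilon_0$ on a set of volume at least $1/2$.*
2. *If the number of hidden nodes adjacent to an output, plus the number that read an output, is less than $n_y$, then the same holds for $F_2$.*

The proof is in appendix A.1. The targets are of the kind used for FNNs in [3, 7]. The new difficulty is that the output of a PCG need not factor through a low-dimensional linear map, nor be continuous. On the input side, we show that inputs on certain lines share their minimizers. On the output side, we find a minimizer in one of a bounded number of hyperplanes.

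Theorem 1 also locates the connections that can save width. At reach 1, if $\widetilde w^{01}=0$ then universality requires $W\ge n_x$, and if $\widetilde w^{L-1,L}=0$ it requires $W\ge n_y$. Loops among hidden nodes alone cannot break the FNN barrier.

### 2.2 Half the width is enough

**Theorem 2.** *PCGs of reach 1 and width $\lceil\max\{n_x,n_y\}/2\rceil$ are universal. This remains true without lateral or self-connections, and with the underlying undirected graph required to be a tree.*

The proof is in appendix A.2, and fig. 1 shows the tree. As in the coding scheme of Park et al. [7], a scalar code labels finitely many input-output pairs $(x^j,y^j)$. Here, however, the code is decoded in both directions. The spine holds a code $j$, and each leg turns it into two coordinates of $x^j$ or $y^j$. Up to terms independent of $j$, the energy is then close to $\|x-x^j\|^2$, so minimization selects a nearby stored input.

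A leg can carry two numbers because the error at node $k$ ties $u_{k+1}$ to both $u_k$ and $u_{k-1}$. The pair $(u_{k-1},u_k)$ then evolves as in an additive coupling layer [13]. Since ReLU is not invertible, each error term enforces only an upper bound on $u_{k+1}$. We make all these bounds monotone, and let the errors at the end of the leg push the activities up against them. The energy this stores in the leg is cancelled by the spine, through an exact penalty [14].

Together the two theorems give our main result.

**Corollary.** *For all $n_x,n_y,r\ge1$, PCGs of width $W$ and reach $r$ are universal if and only if they are $L^p$-universal, if and only if*
$$W\ \ge\ \Big\lceil\frac{\max\{n_x,n_y\}}{2r}\Big\rceil .$$

### 2.3 Local minima are enough on the input side

The tree of theorem 2 relies on global minimization. For leaky ReLU, the saving on the input side is available without it, at the price of a small exceptional set.

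**Theorem 3.** *Let $\gamma>0$. For every continuous $F$ and $\varepsilon>0$, there are a PCG of reach 1 and width $\max\{\lceil n_x/2\rceil,n_y,2\}$ and a set $\Omega\subset[0,1]^{n_x}$ of volume at least $1-\varepsilon$ such that, for $x\in\Omega$, every local minimizer of $E_G$ satisfies $\|y-F(x)\|_\infty\le\varepsilon$.*

The proof is in appendix A.3. By theorem 1, this width is optimal whenever $n_x\ge3$ and $n_y\le\lceil n_x/2\rceil$, which includes typical classification tasks.

## 3 Discussion

The inclusion of FNNs in PCGs [1] transfers every FNN upper bound on minimum width to PCGs. Our results show how far these bounds can be improved: to half of $\max\{n_x,n_y\}$, and no further. They also separate the roles of the blocks of the weight matrix. Backward connections at the input and output layers are necessary for the gain, while lateral and self-connections in the hidden and output layers add nothing to it. The gap between uniform and $L^p$ approximation found for FNNs disappears.

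These are statements about representation during testing. The constructions use great depth and weights on widely separated scales, and we make no claim that inference learning finds them or that gradient-based inference converges quickly. We have not treated other activations, the convention $\mu=wf(a)$, or connections among the input nodes. The depth needed at the minimum width is also open.

## A Proofs

### A.1 PCGs need half the width

We prove theorem 1. Write $d=n_x$ and $m=n_y$, and take
$$F_1(x)=(\|x\|^2,0,\dots,0),\qquad F_2(x)=(x_1,x_1^2,\dots,x_1^m).$$
All sets below are semialgebraic, hence measurable.

**Part 1.** Let $a$ collect the unclamped activities, and let $a_P$ be those read by an input. Then
$$E_G(x,a)=\|x-f(Ba_P+b)\|^2+G(Vx,a),$$
where the number of columns of $B$ plus the number of rows of $V$ is less than $d$.

For each of the $2^d$ diagonal matrices $D$ with diagonal entries in $\{\gamma,1\}$, choose a unit vector $v_D$ orthogonal to the rows of $V$ and the columns of $DB$. Let $S_D$ be the set of $x\in[0,1]^d$ with $\operatorname{err}_{F_1}(x)\le\varepsilon_0$ that have a minimizer satisfying $f(Ba_P+b)=D(Ba_P+b)$.

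Suppose $x,x'\in S_D$ differ by a multiple of $v_D$, and let $a,a'$ be such minimizers. For both $c=a$ and $c=a'$,
$$E_G(x,c)-E_G(x',c)=\|x\|^2-\|x'\|^2-2\langle x-x',Db\rangle .$$
Hence $E_G(x',a)-E_G(x',a')=E_G(x,a)-E_G(x,a')\le0$, so $a$ is also a minimizer for $x'$. Its output is accurate for both inputs, which gives $\big|\|x\|^2-\|x'\|^2\big|\le2\varepsilon_0$.

On a line $x_0+tv_D$ with $x_0\perp v_D$, we have $\|x\|^2=\|x_0\|^2+t^2$. So $S_D$ meets each such line in length at most $2\sqrt{2\varepsilon_0}$. The projection of the cube along $v_D$ has volume $\|v_D\|_1\le\sqrt d$. Therefore
$$\operatorname{vol}\{\operatorname{err}_{F_1}\le\varepsilon_0\}\le2^{d+1}\sqrt{2d\varepsilon_0},$$
which is at most $1/2$ when $\varepsilon_0\le2^{-2d-5}/d$.

**Part 2.** Let $\xi$ list the activities of the hidden nodes adjacent to an output and, for each hidden node that reads an output, its preactivation with the contribution of the outputs removed. By hypothesis, $\xi$ has fewer than $m$ entries. The terms of $E_G$ that involve $y$ sum to a function $Q(y,\xi)$. It contains at most $2m$ preactivations, each affine in $(y,\xi)$.

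Suppose $\operatorname{err}_{F_2}(x)\le\varepsilon_0$, and fix the hidden activities of a minimizer. Every minimizer of $Q(\cdot,\xi)$ is then the output of a minimizer of $E_G$, so these form a bounded set. Among them choose $y$ with the most vanishing preactivations, and let $\sigma$ be its pattern of signs in $\{-,0,+\}$.

Let $P_\sigma(\xi)$ be the affine space of outputs at which those preactivations vanish. Let $Q_\sigma$ be the convex quadratic obtained from $Q$ by replacing each $f$ with a linear branch consistent with $\sigma$. Near $y$ in $P_\sigma(\xi)$ we have $Q=Q_\sigma$, so $y$ minimizes $Q_\sigma(\cdot,\xi)$ on $P_\sigma(\xi)$.

This minimizer is unique. Otherwise a whole line through $y$ would consist of such minimizers. If the sign pattern were constant on that line, $Q(\cdot,\xi)$ would have unbounded minimizers. If not, the nearest point at which the pattern changes would minimize $Q(\cdot,\xi)$ with more vanishing preactivations.

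Now consider all pairs $(y',\xi')$ such that $y'$ minimizes $Q_\sigma(\cdot,\xi')$ on $P_\sigma(\xi')$. They form an affine space, since the constraints and the first-order conditions are affine in $(y',\xi')$. Its fibre over $\xi$ is a single point, so its dimension is less than $m$. Its projection to $\mathbb R^m$ therefore lies in a hyperplane that depends only on the PCG and $\sigma$. We conclude that, whenever $\operatorname{err}_{F_2}(x)\le\varepsilon_0$, the point $F_2(x)$ is within $\varepsilon_0$ in the maximum norm of one of at most $9^m$ fixed hyperplanes.

Write such a hyperplane as $\langle c,y\rangle=c_0$ with $\|c\|_1=1$. Closeness implies $|\sum_{i=1}^m c_ix_1^i-c_0|\le\varepsilon_0$. Suppose this holds for a set of $x_1\in[0,1]$ of length at least $\mu=9^{-m}/2$. That set contains $m+1$ points at mutual distance at least $\mu/(m+1)$, and Lagrange interpolation gives $1=\|c\|_1\le C_m\varepsilon_0$, with $C_m$ depending only on $m$. For $\varepsilon_0<1/C_m$ this is impossible. Summing over the hyperplanes finishes the proof. ∎

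### A.2 Half the width is enough

We prove theorem 2 and the corollary. We describe each hidden node by a variable $u$, and may give it any energy term
$$\lambda\,[\ell(u)-f(A)]^2. \tag{1}$$
Here $\lambda>0$, $\ell$ is a nonconstant affine function, and $A$ is affine in the variables of the neighbouring nodes. To realize (1), take the activity to be $\sqrt\lambda\,\ell(u)$ and use $\sqrt\lambda f(A)=f(\sqrt\lambda A)$. Every variable is affine in its own activity, so $\sqrt\lambda A$ determines weights and a bias. Input and output nodes are never rescaled.

We call $\ell(u)-f(A)$ the *residual* of the node. A *state* assigns values to the variables. We repeatedly use $f(A)\ge A$ and $f(A)\ge\gamma A$. Throughout, $j$ ranges over $1,\dots,n$.

**Lemma 1 (a path carries two numbers).** *Let $s_j$ be distinct reals, $t_j$ any reals, and $\delta>0$. For every sufficiently large $K$ there are $\kappa>0$ and points $(X_j,Y_j)$ within $\delta$ of $(s_j,t_j)$ with the following property, where $Z_j=Y_j+\kappa X_j$.*

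*For all $R,\eta>0$, there are $\eta'>0$, numbers $h_j$, and terms for nodes $1,\dots,K-1$ of a path with nodes $0,\dots,K$, such that (a) and (b) hold for every $j$. Here $H$ is the sum of the terms, and $u_0,Z,X$ are the variables of nodes $0,K-1,K$.*

*(a) Some state with $(u_0,Z,X)=(s_j,Z_j,X_j)$ has $H=h_j$.*

*(b) If $u_0\le s_j+\eta'$ and $H\le h_j+R$, then $H\ge h_j-\eta$, $Z\le Z_j+\eta$ and $X\le X_j+\eta$.*

*Proof.* **Step 1: duplicating the code.** Take $C\ge2\max_j|s_j|$, and give nodes 1, 2, 3 the residuals
$$\begin{aligned}
e_1&=u_1-f(u_2-u_0),\\
e_2&=u_2+C-f(u_1+u_3+C),\\
e_3&=(2-\gamma)u_3+C-f\big((1-\gamma)u_2+u_4+C\big).
\end{aligned}$$
They vanish at $(u_0,\dots,u_4)=(s_j,0,s_j,s_j,s_j)$. In every state,
$$\begin{aligned}
e_1+e_2&\le u_0-u_3,\\
e_1+e_2&\le\gamma u_0+(1-\gamma)u_2-u_3,\\
e_3&\le(2-\gamma)u_3-(1-\gamma)u_2-u_4 .
\end{aligned}$$
Adding $1-\gamma$ times the first inequality to the other two gives $(2-\gamma)(e_1+e_2)+e_3\le u_0-u_4$. Hence
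$$u_3,\,u_4\le u_0+5\max_{i\le3}|e_i|. \tag{2}$$

**Step 2: the reference states.** For $4\le k<K$, use the residual
$$e_k=u_k-\theta_k-f(A_k),\qquad A_k=\frac{u_{k+1}-u_{k-1}-b_k}{c_k},\qquad c_k>0. \tag{3}$$
If $\gamma>0$, put $\rho=f^{-1}$, $m(v)=0$ and $g=\gamma$. If $\gamma=0$, put $\rho(v)=\max\{v,0\}$, $m(v)=\min\{v,0\}^2$ and $g=1$. In both cases $\rho$ is continuous and nondecreasing, $m$ is continuous and nonincreasing, and
$$[v-f(A)]^2\ge m(v)+g^2\,(A-\rho(v))_+^2, \tag{4}$$
with equality at $A=\rho(v)$. The $j$-th reference state $U$ starts with $(s_j,0,s_j,s_j,s_j)$ and continues by
$$U_{k+1}=U_{k-1}+b_k+c_k\,\rho(U_k-\theta_k). \tag{5}$$

Call a function *admissible* if it has the form $b+\sum_ic_i\rho(\cdot-\theta_i)$ with all $c_i\ge0$. The identity is admissible on any bounded set. Also, $\rho(v)-v$ is a nonzero multiple of $\min\{v,0\}$. So on a bounded interval, every continuous piecewise linear function is a difference of admissible ones. Choose admissible $\psi_1,\psi_2$ with $\psi_1(s_j)-2\psi_2(s_j)=t_j$.

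For the moment allow $c_k=0$ in (5). A step with $b_k=c_k=0$ swaps the entries of the pair $(U_{k-1},U_k)$. We can therefore add to either entry any admissible function of the other. Starting from $(s_j,s_j)$, and given $\zeta>0$, we reach $(U_{K-1},U_K)=(q_j,p_j)$ with
$$q_j=s_j+[s_j+\zeta\psi_1(s_j)],\qquad p_j=s_j+[q_j+\zeta\psi_2(q_j/2)].$$
Extra swaps at the start change nothing, so any sufficiently large $K$ is possible. As $\zeta\to0$,
$$X_j:=\frac{p_j}{3}\to s_j,\qquad Y_j:=\frac{3q_j-2p_j}{\zeta}=\psi_1(s_j)-2\psi_2(q_j/2)\to t_j .$$

Fix a small $\zeta$. Then replace each zero $c_k$ by a small positive number, and recompute $q_j,p_j$ from (5) and $X_j,Y_j$ from their definitions. By continuity, $(X_j,Y_j)$ is still within $\delta$ of $(s_j,t_j)$. Set $\kappa=6/\zeta$, $Z=3u_{K-1}/\zeta$ and $X=u_K/3$. The reference state then has $(Z,X)=(Z_j,X_j)$. Defining $h_j$ as its energy gives (a).

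**Step 3: the weights of the terms.** Let $H_k=\sum_{i<k}\lambda_ie_i^2$, and let $h_{k,j}$ be its value in the $j$-th reference state. We prove the following claim by induction on $k\ge4$. For all $R,\eta>0$ there are $\lambda_1,\dots,\lambda_{k-1},\eta'>0$ such that $u_0\le s_j+\eta'$ and $H_k\le h_{k,j}+R$ imply
$$H_k\ge h_{k,j}-\eta,\qquad u_{k-1}\le U_{k-1}+\eta,\qquad u_k\le U_k+\eta .$$
Since $Z$ and $X$ are fixed positive multiples of $u_{K-1}$ and $u_K$, the case $k=K$ gives (b). The case $k=4$ follows from (2) with $\lambda_1,\lambda_2,\lambda_3$ large.

For the step to $k+1$, assume $\eta\le1$ and write $v_j=U_k-\theta_k$. Then $h_{k+1,j}=h_{k,j}+\lambda_km(v_j)$. First choose $\lambda_k$ with $(c_k/g)\sqrt{(R+1)/\lambda_k}\le\eta/2$. Next choose $\eta_1>0$ such that, for all $j$,
$$\eta_1+\lambda_k[m(v_j)-m(v_j+\eta_1)]\le\eta,\qquad \eta_1+c_k[\rho(v_j+\eta_1)-\rho(v_j)]\le\eta/2 .$$
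Apply the induction hypothesis with $R+\lambda_k\max_jm(v_j)$ and $\eta_1$.

If $u_0\le s_j+\eta'$ and $H_{k+1}\le h_{k+1,j}+R$, that hypothesis applies and gives $v:=u_k-\theta_k\le v_j+\eta_1$. By (4) and the monotonicity of $m$,
$$H_{k+1}\ge h_{k+1,j}-\eta+\lambda_kg^2(A_k-\rho(v))_+^2 .$$
This gives the energy bound, and also $c_k(A_k-\rho(v))\le\eta/2$. Finally,
$$u_{k+1}=u_{k-1}+b_k+c_kA_k\le U_{k-1}+\eta_1+b_k+c_k\rho(v_j+\eta_1)+\eta/2\le U_{k+1}+\eta .\qquad∎$$

**Lemma 2 (ending a path).** *Fix $K,\kappa,X_j,Y_j$ as in lemma 1, and attach to node $K$ one of the following:*

1. *one output node $y$, with $y^j=Y_j$;*
2. *two output nodes $y=(y_1,y_2)$, with $y^j=\frac12(Y_j+X_j,\;Y_j-X_j)$;*
3. *two input nodes $x=(x_1,x_2)\in[0,1]^2$, with $x^j=-(X_j,Y_j)$.*

*For every $\eta>0$ there are $\eta'>0$, numbers $h_j$, and terms for all nodes except node 0, whose sum $H$ has the following properties for every $j$.*

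*In cases 1 and 2, some state with $u_0=s_j$ and $y=y^j$ has $H=h_j$, and*
$$u_0\le s_j+\eta'\ \Longrightarrow\ H\ge h_j-\eta+\min\{1,\|y-y^j\|_\infty^2\}. \tag{6}$$

*In case 3, there is a polynomial $q$, independent of $j$, such that for each $x$ some state with $u_0=s_j$ has $H=h_j+\|x-x^j\|^2+q(x)$, and*
$$u_0\le s_j+\eta'\ \Longrightarrow\ H\ge h_j+\|x-x^j\|^2+q(x)-\eta. \tag{7}$$

*Proof.* Let $H^0,h_j^0,\eta'$ come from lemma 1, applied with parameters $R$ and $\eta_1\le1$ chosen below. Assume $u_0\le s_j+\eta'$.

**Cases 1 and 2.** Let $k\in\{1,2\}$ be the number of outputs and $\sigma$ their sum. Give node $K$ the term $\lambda e^2$, where
$$e=C-\kappa X-f(\sigma-Z+C).$$
For $k=1$, the output term is $[y-f(C-(\kappa+1)X)]^2$. For $k=2$, the output terms are
$$\big[y_1-f\big(\tfrac12(C-\kappa X)\big)\big]^2+\big[y_2-f\big(\tfrac12(C-\kappa X)-X\big)\big]^2 .$$
Put $S=\sigma+(\kappa+1)X$ and $S_j=Z_j+X_j$. Put $D=0$ if $k=1$, and $D=y_1-y_2-X$ if $k=2$.

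Choose $C$ so large that, for all $j$, we have $C\ge\kappa X_j$, the number $\Phi_j:=2(C-S_j)/k$ is at least $\kappa+1$, and the output preactivations are positive for $X\le X_j+1$. For such $X$, the output terms sum to $(C-S)^2/k+D^2/2$. The reference state with $y=y^j$ has $e=D=0$ and energy $h_j:=h_j^0+(C-S_j)^2/k$.

Take $R=1+\max_j(C-S_j)^2/k$ and $\lambda=(R+1)/\eta_1^2$. If $H\ge h_j+1$, then (6) holds. Otherwise lemma 1(b) applies, and $\lambda e^2\le H-H^0\le R+1$ gives $|e|\le\eta_1$. The three quantities
$$d_1=X_j-X,\qquad d_2=Z_j-Z,\qquad d_3=Z-\kappa X-\sigma$$
are then at least $-\eta_1$, the last because $d_3\ge e$. Their sum is $S_j-S$, so $S_j-S\ge\sum_i|d_i|-6\eta_1$. Since $\sigma-Y_j=\kappa d_1-d_2-d_3$, we also have
$$P:=|\sigma-Y_j|+|X-X_j|\le(\kappa+1)\sum_i|d_i| .$$
By convexity of $(C-S)^2$,
$$H\ge h_j-\eta_1+\Phi_j(S_j-S)+D^2/2\ge h_j-(1+6\Phi_j)\eta_1+P+D^2/2 .$$
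Now $\|y-y^j\|_\infty$ is at most $P$ if $k=1$, and at most $(P+|D|)/2$ if $k=2$. In both cases $P+D^2/2\ge\min\{1,\|y-y^j\|_\infty^2\}$. Taking $\eta_1$ small gives (6).

**Case 3.** Give node $K$ and the two inputs the terms
$$T=[-\kappa X-f(C_2-Z-x_2)]^2+[x_1-f(C_1-X)]^2+x_2^2 .$$
For large $C_1,C_2$, on the region $Z\le Z_j+1$, $X\le X_j+1$ this is the convex quadratic
$$(C_2-Z+\kappa X-x_2)^2+(C_1-X-x_1)^2+x_2^2 .$$
Its value at $(Z_j,X_j)$ is $T_j(x)=\|(C_1,C_2)+x^j-x\|^2+x_2^2$. This equals $\|x-x^j\|^2+q(x)$ plus a number depending only on $j$, with $q(x)=x_2^2-2C_1x_1-2C_2x_2$. At the same point,
$$-\partial_ZT=2(C_2-Y_j-x_2),\qquad-\partial_XT=2(C_1-X_j-x_1)-2\kappa(C_2-Y_j-x_2).$$
Choose $C_2$ and then $C_1$ so large that both expressions are nonnegative for all $j$ and $x$. Let $B$ be an upper bound for them, and take $R=1+\max_{j,x}T_j(x)$.

If $H^0>h_j^0+R$, then $H\ge h_j^0+T_j(x)$. Otherwise lemma 1(b) and convexity give $H\ge h_j^0+T_j(x)-(1+2B)\eta_1$. Taking $\eta_1$ small gives (7). ∎

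In cases 2 and 3, one coordinate of the decoded point is tied to the code, because $X_j\approx s_j$. Joining two paths removes this restriction.

**Lemma 3 (legs).** *In each case of lemma 2, prescribe any $n$ points of the appropriate dimension and any $\delta>0$. There are points $y^j$ (or $x^j$) within $\delta$ of them, and a path with that ending, for which the conclusions of lemma 2 hold with $s_j=j$. Any finite number of these paths, called legs, can be given equal lengths.*

*Proof.* Choose pairs $(s_j^*,t_j^*)$ which, in place of $(X_j,Y_j)$, give the prescribed points. Perturb them slightly so that the $s_j^*$ are distinct. Apply lemma 1 with codes $j$ and values $s_j^*$, accurately enough that the resulting values $Y'_j$ are distinct. Apply it again with codes $Y'_j$ and values $t_j^*$. For small enough tolerances, the final points are within $\delta$ of those prescribed. For several legs, use one common length for the first paths and then one for the second paths.

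End the first path as in case 1, with a hidden node $y'$, and use $y'$ as node 0 of the second path. Given $\eta$, apply lemma 2 to the second path with tolerance $\eta/2$. Call the resulting code tolerance $\eta''$, and let $R$ bound its reference energies over all $j$ and $x$. Choose $\Lambda$ with $\Lambda\min\{1,\eta''^2\}\ge R+1$. Apply lemma 2 to the first path with tolerance $\eta/(2\Lambda)$, and multiply its terms by $\Lambda$. This is allowed by (1), since all its nodes are hidden.

The reference states agree at $y'=Y'_j$, so the reference energies add. Let $u_0\le j+\eta'$. If $|y'-Y_j'|\le\eta''$, the two lower bounds add to the required one. Otherwise the first path alone exceeds its reference energy by at least $R+1-\eta/2$. This suffices because the terms of the second path are nonnegative. ∎

**Lemma 4 (the spine).** *Let $c_1,\dots,c_n,R$ be real and $\eta,\eta'>0$. There are a path of hidden nodes that read only each other, with end variables $z,z'$ and energy $H$, and a constant $H_*$, such that:*

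*(a) for each $j$, some state with $z=z'=j$ has $H\le H_*+c_j+\eta$;*

*(b) if $H<H_*+R$, then for some $j$ we have $|z-j|,|z'-j|\le\eta'$ and $H\ge H_*+c_j-\eta$.*

*Proof.* We may assume $R\ge\max_jc_j$, $\eta\le1$ and $\eta'<1$. Let $V$ equal $c_j$ at $j$, equal $R+1$ outside the intervals $|s-j|<\eta'/2$, and be linear on each half of these intervals. Write
$$V(s)=R+1+(1-\gamma)\sum_{i=1}^Ik_i\min\{s-\theta_i,0\}.$$
The path consists of the nodes
$$z=z_0,\quad p_1,q_1,v_1,z_1,\quad\dots,\quad p_I,q_I,v_I,z_I,\quad p_{I+1},q_{I+1},v_{I+1}=z' .$$
Give $p_i,q_i$ (for $i\le I+1$) and $v_i$ (for $i\le I$) terms $\lambda e^2$, with the respective residuals
$$p_i-f(q_i-z_{i-1}),\qquad q_i-f(p_i+v_i),\qquad v_i-f(z_i). \tag{8}$$
For the remaining nodes $z_0,\dots,z_I,z'$, put
$$g_0=z,\qquad g_i=z_i-\theta_i-f(v_i-\theta_i),\qquad g_{I+1}=z',$$
together with $k_0=M$ and $k_{I+1}=-M$. Give these nodes the terms $\nu[g_i+k_i/(2\nu)]^2$, which have the form (1). Expanding the squares gives, for a suitable constant $H_*$,
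$$H-H_*=R+1+M(z-z')+\sum_{i=1}^Ik_ig_i+\lambda\sum e^2+\nu\sum_{i=0}^{I+1}g_i^2 .$$
Set
$$\Lambda=2\sum_{i=1}^I|k_i|,\qquad M=\Lambda+\frac{2(R+1-\min_jc_j)}{\eta'},\qquad\lambda=\frac{(3I+2)M^2}{\eta}.$$

For (a), take all $p_i=0$ and all other variables equal to $j$. The residuals (8) vanish. Since $s-f(s)=(1-\gamma)\min\{s,0\}$, we get $H-H_*=V(j)+\nu\sum g_i^2$. This is at most $c_j+\eta$ for small $\nu$.

For (b), let $D=\sum|e|$. The first two residuals in (8) sum to at most $z_{i-1}-v_i$, and the third is at most $v_i-z_i$. So the sequence $z_0,v_1,z_1,\dots,v_{I+1}$ rises by at most $D$ in total, and all its entries lie in $[z'-D,z+D]$. Hence $\Delta:=z-z'+2D\ge D$, and every entry is within $\Delta$ of $z$. As $f$ is 1-Lipschitz,
$$H-H_*\ge V(z)+(M-\Lambda)\Delta+\sum(\lambda e^2-2M|e|)\ge V(z)+(M-\Lambda)\Delta-\eta .$$
If $H-H_*<R$, then $V(z)<R+1$. Thus $|z-j|<\eta'/2$ for some $j$, and $V(z)\ge c_j$. The last display now gives both $H\ge H_*+c_j-\eta$ and $\Delta<\eta'/2$. ∎

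**Proof of theorem 2.** Let $0<\varepsilon<1$. Choose $0<\delta\le\varepsilon/9$ such that $\|x-x'\|\le4\delta$ implies $\|F(x)-F(x')\|_\infty\le\varepsilon/3$. Let $\xi^1,\dots,\xi^n$ be a $\delta$-net of the cube, and put $\eta=\delta^2$.

Group the inputs in pairs, with one leg per pair. If $n_x$ is odd, append a coordinate fixed at $0$ and use it as $x_2$ in the last leg. Its node contributes nothing and is omitted. Group the outputs in the same way, using case 1 for a leftover output.

By lemma 3, the legs together decode points with $\|x^j-\xi^j\|\le\delta$ and $\|y^j-F(\xi^j)\|_\infty\le\delta$. Let the input legs share one node $z$ as their node 0, and the output legs one node $z'$. Dividing the tolerance $\eta$ among the legs, we obtain $\eta'>0$, numbers $h_j$ and a polynomial $q$ such that their total energy $G\ge0$ satisfies
$$G\ge h_j+\|x-x^j\|^2+q(x)-\eta+\min\{1,\|y-y^j\|_\infty^2\}\qquad\text{if }z,z'\le j+\eta'. \tag{9}$$
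When $z=z'=j$, the value $G=h_j+\|x-x^j\|^2+q(x)$ is attainable.

Join $z$ to $z'$ by the spine of lemma 4, with $c_j=-h_j$ and $R=6\delta^2+\max q$, the maximum being over the cube. Then $E_G=H+G$. The graph is the tree of fig. 1, with reach 1 and width $\lceil\max\{n_x,n_y\}/2\rceil$.

Fix $x$. Some $x^i$ lies within $2\delta$ of it, so lemma 4(a) gives
$$\min E_G\le H_*+q(x)+4\delta^2+\eta<H_*+R .$$
At any minimizer we therefore have $H<H_*+R$. Take $j$ from lemma 4(b). Adding its bound to (9), and comparing with the last display, yields
$$\|x-x^j\|^2+\min\{1,\|y-y^j\|_\infty^2\}\le4\delta^2+3\eta<9\delta^2<1 .$$
Hence $\|x-\xi^j\|\le4\delta$ and $\|y-F(\xi^j)\|_\infty\le4\delta$. It follows that $\|y-F(x)\|_\infty\le4\delta+\varepsilon/3<\varepsilon$. ∎

**Proof of the corollary.** At width $W$ and reach $r$, at most $rW$ hidden nodes are adjacent to the inputs, and at most $rW$ to the outputs. If $2rW<\max\{n_x,n_y\}$, theorem 1 rules out both kinds of universality.

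Otherwise the tree above has at most $rW$ legs on each side. Split every layer occupied by legs into $r$ consecutive layers of at most $W$ nodes, keeping each leg at the same position within each group. Fill any empty layer with an isolated node. Every edge now spans at most $r$ layers, and the outputs are unchanged. ∎

### A.3 Local minima are enough on the input side

We prove theorem 3 using the following result of Cai [3, Theorem 2]. For fixed $0<\gamma<1$ and compact $\mathcal K\subset\mathbb R^k$, leaky ReLU FNNs of width $\max\{k,n_y,2\}$ with an affine output layer are dense in $L^1(\mathcal K,\mathbb R^{n_y})$.

**Encoding.** Choose disjoint short closed intervals $I_1,\dots,I_n\subset[0,1]$ of total length close to 1, and a continuous piecewise linear $\varphi$ equal to $2i$ on $I_i$. Map each pair of inputs $(x_1,x_2)$ to $x_2+\varphi(x_1)$. For a leftover input, use the same formula with $x_2=0$ and the identity in place of $\varphi$. This defines $\Phi:[0,1]^{n_x}\to\mathbb R^k$ with $k=\lceil n_x/2\rceil$.

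Let $\Omega_0$ be the set on which the first entry of every full pair lies in $\bigcup I_i$. We may assume its volume is at least $1-\varepsilon/2$. The set $\mathcal K=\Phi(\Omega_0)$ is a finite union of disjoint closed cubes, and the image of Lebesgue measure on $\Omega_0$ has density at most 1.

For $x\in\Omega_0$, the value $\Phi(x)$ determines $x$ up to the lengths of the intervals. If these are short enough, there is a continuous $\widetilde F$ on $\mathcal K$ with $\|\widetilde F\circ\Phi-F\|_\infty\le\varepsilon/4$ on $\Omega_0$. Approximate $f^{-1}\circ\widetilde F$ by Cai's theorem and apply $f$ to the output. By Markov's inequality, we obtain an FNN $\mathcal N$ of the required width with $\|\mathcal N\circ\Phi-F\|_\infty\le\varepsilon/2$ on a set $\Omega$ of volume at least $1-\varepsilon$.

**The graph.** For each pair, take a hidden path $u_1,\dots,u_K$ and put $u_0=x_2$. Give the input $x_1$ the term $[x_1-f(u_1)]^2$, and the input $x_2$ the term $x_2^2$. Give nodes $1,\dots,K-1$ the squared residuals (3), where the coefficients $c_i\neq0$ may now have either sign. Give node $K$ the term $\nu u_K^2$.

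When the residuals of $x_1$ and of nodes $1,\dots,K-1$ vanish, we have $u_1=x_1$ and the recurrence (5) holds. As in step 2 of lemma 1, if zero coefficients are allowed we can arrange $u_K=x_2+\varphi(x_1)$ on $[0,1]^2$. Pairs of extra swaps make $K$ the same for all paths. Replace the zero coefficients by nonzero ones so small that the value of $\mathcal N$ at the endpoints $u_K$ changes by at most $\varepsilon/4$, uniformly in $x$. Attach $\mathcal N$ to these endpoints with forward connections only.

**Local minimizers.** Let $e$ collect all residuals except those of the nodes $u_K$ and the inputs $x_2$. Given $x$ and any value of $e$, we can solve uniquely for $u_1,u_2,\dots$ and then for the nodes of $\mathcal N$, because $f$ is invertible. So $e$ is a global coordinate system on the states. The variables are Lipschitz in $e$, with a constant $\Lambda$ independent of $x$ and $\nu$. Writing $g(x,e)$ for the vector of endpoints,
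$$E_G=\|e\|^2+\nu\|g(x,e)\|^2+\text{a function of }x .$$
At a local minimizer, compare $e$ with $(1-t)e$ and let $t\downarrow0$. This gives
$$\|e\|\le\nu\Lambda\|g(x,e)\|\le\nu\Lambda\big(\|g(x,0)\|+\Lambda\|e\|\big).$$
Since $g(x,0)$ is bounded on the cube, $\|e\|\to0$ as $\nu\to0$, uniformly over $x$ and over local minimizers. For small $\nu$, every local minimizer has output within $\varepsilon/4$ of the output at $e=0$. For $x\in\Omega$, it is therefore within $\varepsilon$ of $F(x)$. ∎
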